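# Serving the Service Rate Region without Coordination: Local Matchings for MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service rate region (SRR) of a storage system with $k$ objects and $n$ servers is defined for a scheduler that knows all $k$ request rates. We ask how much faster the servers must be to serve the same region if each object is scheduled from its own rate alone. We call this factor the *local ratio*. For a systematic MDS matrix with $n\ge 2k$, it is exactly $1+(k-2)/(n+k-1)$. For the same matrices we also find the exact factor needed when no rate is known, which is $(1/2+o(1))\sqrt k$ at $n=\lceil k^{3/2}\rceil$. For every $[n,k]$ MDS code, the largest local ratio among its generator matrices is $\Theta(1+\min\{n/k,\,k/\sqrt n\})$, which peaks at order $k^{1/3}$. For each of these matrices, a truncated form of Greedy Matching is within an absolute constant factor of the best local rule. Finally, over every finite field, the largest local ratio of a $k$-dimensional generator matrix is $(1-o(1))\sqrt k$, and systematic matrices attain this asymptotic value.

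## I. Introduction

A coded storage system can answer a request from any of several recovery sets. Its service rate region consists of the request rate vectors that can be split among these sets without overloading a server [1]. The region is an image of a fractional matching polytope [2], and its geometry is studied in [3]. A matching that serves a given vector may depend on all of its coordinates. To use the whole region, the dispatchers of different objects may therefore have to exchange their rates.

Ly and Soljanin [4] determined the SRRs of a large family of MDS matrices. Their main tool, Greedy Matching, extends the water-filling rule of [1]. It first sends $\min\{\lambda_j,1\}$ of the rate $\lambda_j$ to the systematic server of object $j$, a step that needs no other rate. It then places the overflow according to the capacity that the other objects have left. This suggests our question: *what is lost if the whole allocation of each object must depend on its own rate alone?* We call such rules *local*. A rule that splits each object in fixed proportions, whatever its rate, is *oblivious*.

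Both information constraints are known in other settings. Papadimitriou and Yannakakis [5] measured the cost of deciding from partial information by a competitive ratio. Oblivious routing has polylogarithmic ratio in undirected networks [6], but polynomial ratio in directed and node-capacitated ones [7], [8]. Routing that depends on a commodity's own demand was introduced for random demands in [9]. Within coding theory, online and asynchronous batch codes [10], [11] hide future requests from the scheduler, but let it see which servers are occupied. The closest work on changing the generator matrix of an MDS code is [12], which shows that this can enlarge the SRR in dimension three. To our knowledge, the cost of local or oblivious allocation relative to the SRR has not been determined before.

We find that the local ratio has three different orders of growth.

| Generator matrices of dimension $k$ | Largest local ratio |
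|---|---|
| systematic MDS, and all matrices of [4] | at most $2$ |
| all MDS | $\Theta(k^{1/3})$ |
| all systematic, or all linear | $(1-o(1))\sqrt k$ |

Thus neither systematic encoding nor the MDS property alone keeps the cost bounded, although the two together do.

Section II defines the two ratios. Section III computes both exactly for systematic MDS matrices with $n\ge2k$. Section IV introduces Truncated Greedy Matching and treats arbitrary MDS matrices. Section V treats general linear codes, and Section VI concludes.

## II. Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{x,0\}$. The standard basis vectors are $\boldsymbol e_j$, and $\boldsymbol 1_A$ is the indicator vector of $A$. Throughout, $n\ge k\ge2$ and
$$N=n/k.$$

### A. Recovery Sets and the Service Rate Region

Let $\boldsymbol G\in\mathbb F_q^{k\times n}$ have rank $k$. Its columns correspond to servers of unit capacity. It is *MDS* if every $k$ columns are independent, and *systematic* if its first $k$ columns are $\boldsymbol e_1,\dots,\boldsymbol e_k$.

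A *recovery set* for object $j$ is a set of servers whose columns have $\boldsymbol e_j$ in their span. An *allocation* of rate $t$ for object $j$ assigns nonnegative weights of total $t$ to its recovery sets. Its *load* on server $v$ is the weight of the sets containing $v$. We allow non-minimal recovery sets. This changes nothing, since shrinking a set never raises a load.

The SRR $\mathcal S(\boldsymbol G)$ is the set of $\boldsymbol\lambda\in\mathbb R^k_{\ge0}$ for which there are allocations of rates $\lambda_1,\dots,\lambda_k$ with combined load at most $1$ on every server. It is a polytope, and it is *down-closed*: lowering a coordinate toward zero keeps a point inside it.

### B. Local and Oblivious Rules

**Definition 1.** A *local rule* specifies an allocation $\boldsymbol w_{j,t}$ of rate $t$ for every object $j$ and every $t\ge0$. If $\ell_{j,t}(v)$ denotes its load on $v$, the *ratio* of the rule is
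$$\sup_{\boldsymbol\lambda\in\mathcal S(\boldsymbol G)}\ \max_{v\in[n]}\ \sum_{j=1}^k\ell_{j,\lambda_j}(v).$$
The rule is *oblivious* if $\boldsymbol w_{j,t}=t\,\boldsymbol w_{j,1}$ for all $j$ and $t$. The infima of the ratio over local and oblivious rules are denoted $\rho_{\rm loc}(\boldsymbol G)$ and $\rho_{\rm obl}(\boldsymbol G)$.

We have $1\le\rho_{\rm loc}\le\rho_{\rm obl}$. A rule of ratio $\rho$ serves the whole SRR on servers of capacity $\rho$. After rescaling, it serves $\rho^{-1}\mathcal S(\boldsymbol G)$ on the original servers. A local rule may be designed with full knowledge of $\boldsymbol G$, and need not be monotone or continuous in $t$.

We will describe some allocations only by their loads, using a standard fact.

**Lemma 1.** *Suppose that the numbers $\ell_v\in[0,y]$, $v\in W$, sum to $ky$. Then there are nonnegative weights on the $k$-subsets of $W$ with total $y$ and loads $\ell_v$.*

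*Proof.* Assume $y>0$. The vector $(\ell_v/y)$ lies in $\{\boldsymbol x\in[0,1]^W:\sum_v x_v=k\}$. The vertices of this polytope are the indicator vectors of the $k$-subsets. ∎

## III. Exact Ratios for Systematic MDS Codes

In this section $\boldsymbol G$ is systematic and MDS. The servers $k+1,\dots,n$ are its *parity servers*. A set recovers object $j$ exactly when it contains server $j$ or at least $k$ other servers.

We need two facts about the SRR, both contained in [1], [4]. At most one unit of object $j$ can use server $j$. Counting total load therefore shows that every $\boldsymbol\lambda\in\mathcal S(\boldsymbol G)$ satisfies
$$\sum_{j=1}^k c(\lambda_j)\le n,\qquad\text{where } c(t)=\max\{t,\;kt-k+1\}. \tag{1}$$
Conversely, if $j\in A\subseteq[k]$ and $n-|A|\ge k$, then
$$\boldsymbol 1_A+\frac{n-|A|}{k}\,\boldsymbol e_j\in\mathcal S(\boldsymbol G). \tag{2}$$
Indeed, we serve $\boldsymbol 1_A$ on the systematic servers and spread the rest uniformly over the $k$-subsets of $[n]\setminus A$.

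Put
$$M=\frac{n+k-1}{k},\qquad \nu=N+k-1 .$$
For $n\ge2k$, these are the axis intercepts of the maximal achievable simplex and the maximal matching simplex of [4], respectively. Inequality (1) implies
$$\lambda_j+\frac1k\sum_{l\ne j}\lambda_l\le M\quad(j\in[k]),\qquad\qquad \sum_{l=1}^k\lambda_l\le\nu. \tag{3}$$

### A. Local Rules

**Theorem 1.** *If $\boldsymbol G$ is a systematic MDS matrix and $n\ge2k$, then*
$$\rho_{\rm loc}(\boldsymbol G)=1+\frac{k-2}{n+k-1}.$$
*The right-hand side is a lower bound whenever $n\ge k+2$.*

*Proof.*

**Lower Bound.** Let $n\ge k+2$, and take a local rule of ratio $\rho$. Put $t^*=(n+k-2)/k$. By (2), the vector $t^*\boldsymbol e_j+\boldsymbol e_l$ is in the SRR for every ordered pair $j\ne l$. Hence
$$\ell_{j,t^*}(v)+\ell_{l,1}(v)\le\rho\qquad(v\in[n]).$$
Multiply these inequalities by the following prices: $k$ at $v=j$, $k-1$ at $v=l$, $1$ at each parity server, and $0$ elsewhere. The prices sum to $n+k-1$. Add the inequalities and average over $(j,l)$.

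For fixed $j$, the average price is $k$ at server $j$ and $1$ at every other server. Every recovery set for $j$ thus costs at least $k$, so the terms $\ell_{j,t^*}$ contribute at least $kt^*$.

For fixed $l$, the average price is $k-1$ at server $l$ and at least $1$ at every other server. The terms $\ell_{l,1}$ therefore contribute at least $k-1$. We obtain $(n+k-1)\rho\ge n+2k-3$, as claimed.

**The Rule.** Now let $n\ge2k$, and set $\delta=(k-2)/(n+k-1)$ and $\rho=1+\delta$. By (3), only rates $t\le M$ occur.

An object of rate $t$ sends $\min\{t,\rho\}$ to its systematic server. It sends the overflow $y(t)=(t-\rho)^+$ to $k$-subsets of the other servers. The overflow places load $u(t)$ on each other systematic server and load $h(t)$ on each parity server, where
$$u(t)=\frac{(kt-n\rho)^+}{k-1},\qquad h(t)=\min\Big\{\rho,\ \frac{k\,y(t)}{n-k}\Big\}.$$
We have $(k-1)u+(n-k)h=ky$, and $h\le y$ because $n-k\ge k$. Also $u\le(kM-n)/(k-1)=1$, while $u>0$ forces $y>(n-k)\rho/k\ge1$. Thus $u\le y$, and Lemma 1 provides the allocation.

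**Checking the Loads.** Let $\boldsymbol\lambda\in\mathcal S(\boldsymbol G)$ and $J=\{j:\lambda_j>\rho\}$. If $J$ is empty, there is no overflow and all loads are at most $\rho$.

*Case 1: $|J|\ge2$.* For $j\in J$ we have $c(\lambda_j)=1+k\delta+k\,y(\lambda_j)$. By (1),
$$k\sum_{j\in J}y(\lambda_j)\le n-2-2k\delta=(n-k)\rho-\delta .$$
So each parity server has load at most $\rho$, and every $u(\lambda_j)$ is zero. The systematic servers therefore also have load at most $\rho$.

*Case 2: $J=\{j\}$.* Server $j$ and the parity servers have load at most $\rho$ by construction. So do the other systematic servers if $u(\lambda_j)=0$.

Suppose that $u(\lambda_j)>0$, and let $l\in[k]\setminus\{j\}$. A convex combination of the two expressions defining $c$ gives $c(t)\ge(k-1)t-(k-2)$. Use this for $\lambda_l$, and use $c(t)\ge kt-k+1$ for $\lambda_j$. Then (1) gives
$$k\lambda_j+(k-1)\lambda_l\le n+2k-3=(n+k-1)\rho .$$
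This says that $u(\lambda_j)+\lambda_l\le\rho$, which bounds the load on server $l$. ∎

**Corollary 1.** *A systematic MDS matrix has $\rho_{\rm loc}=1$ if and only if $k=2$ or $n\le k+1$.*

*Proof.* The case $n=k$ is immediate. If $n=k+1$, each object has just two minimal recovery sets. Greedy Matching is then a local rule, and it serves every vector of the SRR by [4, Theorem 2]. Theorem 1 settles the remaining cases. ∎

### B. Oblivious Rules

The next theorem shows how much an object gains by knowing its own rate. For $n\ge k^2$, it also identifies the oblivious ratio with the ratio of the two bounding simplices of [4].

**Theorem 2.** *If $\boldsymbol G$ is a systematic MDS matrix and $n\ge 2k$, then*
$$\rho_{\rm obl}(\boldsymbol G)=\begin{cases}\left(\dfrac{k^2+k-1}{k(n+k-1)}+\dfrac{n-k}{n+k^2-k}\right)^{-1}, & n\le k^2,\\[12pt] \nu/M, & n\ge k^2.\end{cases}$$

*Proof.*

**Upper Bounds.** Split object $j$ in the proportions of an allocation that serves $M\boldsymbol e_j$. Every load is then at most $\sum_j\lambda_j/M\le\nu/M$.

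For the other bound, let $\rho$ be the first expression in the theorem, and set
$$x=\rho/M,\qquad u=x/k,\qquad h=\rho/\nu .$$
The value of $\rho$ is exactly the one for which $kx+(k-1)u+(n-k)h=k$. We have $u\le h$ because $\nu\le kM$, and $h\le1-x$ because $n-k\ge k$.

By Lemma 1, a unit of object $j$ can place load $x$ on server $j$, load $u$ on each other systematic server, and load $h$ on each parity server. By (3), this oblivious rule has load at most $xM=\rho$ on systematic servers and at most $h\nu=\rho$ on parity servers.

**Lower Bounds.** Take an oblivious rule of ratio $\rho$, and put
$$X=\sum_{j\in[k]}\ell_{j,1}(j),\qquad U=\sum_{\substack{j,l\in[k]\\ j\ne l}}\ell_{l,1}(j),\qquad H=\sum_{j\in[k]}\sum_{v>k}\ell_{j,1}(v).$$
The description of the recovery sets gives
$$k^2\le kX+U+H. \tag{4}$$
By (2), the SRR contains $M\boldsymbol e_j$ and $\boldsymbol 1_{[k]}+(N-1)\boldsymbol e_j$. Summing over $j$ the load that each of these places on server $j$ gives
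$$MX\le k\rho,\qquad NX+U\le k\rho .$$
By convexity, the SRR also contains $(\nu/k)\boldsymbol 1_{[k]}$. Summing its loads over the systematic servers and over the parity servers gives
$$\nu(X+U)\le k^2\rho,\qquad \nu H\le k(n-k)\rho .$$

If $N\le k$, then
$$kX+U=(k-N)X+(NX+U)\le\frac{(k^2+k-1)\rho}{M}.$$
If $N\ge k$, then
$$kX+U=\frac{(k-1)(NX+U)+(N-k)(X+U)}{N-1}\le\frac{k(2k-1)\rho}{\nu}.$$
Substituting these bounds and the bound on $H$ into (4) gives the two stated values. ∎

**Example 1.** For $(n,k)=(12,3)$, the local ratio is $15/14$ and the oblivious ratio is $9/7$. For $n=\lceil k^{3/2}\rceil$ and $k\to\infty$, the local ratio tends to $1$, while the oblivious ratio is $(1/2+o(1))\sqrt k$.

## IV. Truncated Greedy Matching for Arbitrary MDS Matrices

Now let $\boldsymbol G$ be any MDS matrix. Its minimal recovery sets may have sizes strictly between $1$ and $k$, and small sets of different objects may overlap. We show that these overlaps determine the local ratio up to a constant factor.

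### A. Short Recovery Sets

Two distinct minimal recovery sets $R,R'$ of the same object give two different expressions for its basis vector. Their difference is a linear dependence, so
$$|R\cup R'|\ge k+1. \tag{5}$$
This observation is also used in [12], [13].

Call a minimal recovery set *short* if it has at most $k/2$ elements. By (5), each object has at most one. Let $I$ be the set of objects that have one, and denote it by $A_j$ for $j\in I$. Put $I_v=\{j\in I:v\in A_j\}$. The fractional matching polytope of the short sets is
$$\mathcal P=\Big\{\boldsymbol x\in\mathbb R_{\ge0}^k:\ x_j=0\text{ for }j\notin I,\ \ \sum_{j\in I_v}x_j\le1\text{ for all }v\Big\}\subseteq[0,1]^k .$$
Let $\Delta=\{\boldsymbol y\in\mathbb R^k_{\ge0}:\sum_jy_j\le1\}$.

**Lemma 2.** *Every MDS matrix satisfies $\mathcal P\cup N\Delta\subseteq\mathcal S(\boldsymbol G)\subseteq\mathcal P+2N\Delta$.*

*Proof.* The short sets serve $\mathcal P$. Every $k$-subset recovers every object, and a unit of rate spread uniformly over the $k$-subsets places load $1/N$ on each server. This serves $N\Delta$.

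For the second inclusion, serve $\boldsymbol\lambda$ on minimal recovery sets. The weights on the short sets form a point of $\mathcal P$. All other sets have size greater than $k/2$, so their total weight is at most $2n/k$. ∎

**Definition 2 (Truncated Greedy Matching).** Fix thresholds $\boldsymbol\tau\in[0,1]^k$, with $\tau_j=0$ for $j\notin I$. At rate $t$, object $j$ sends $\min\{t,\tau_j\}$ to its short set and spreads the rest uniformly over all $k$-subsets of $[n]$. We denote the ratio of this local rule by $\rho(\boldsymbol\tau)$.

Two quantities measure the crowding of the short sets and the traffic turned away from them:
$$\sigma(\boldsymbol\tau)=\max_v\sum_{j\in I_v}\tau_j,\qquad \omega(\boldsymbol\tau)=\max_{\boldsymbol x\in\mathcal P}\sum_j(x_j-\tau_j)^+ .$$

**Lemma 3.** *For every MDS matrix and all thresholds,*
$$\rho(\boldsymbol\tau)\le 2+\min\{\sigma(\boldsymbol\tau),\,1+2N\}+\omega(\boldsymbol\tau)/N .$$

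*Proof.* Write $\boldsymbol\lambda\in\mathcal S(\boldsymbol G)$ as $\boldsymbol x+\boldsymbol y$, with $\boldsymbol x\in\mathcal P$ and $\boldsymbol y\in2N\Delta$. The load on $v$ is
$$\sum_{j\in I_v}\min\{\lambda_j,\tau_j\}+\frac1N\sum_j(\lambda_j-\tau_j)^+ .$$
The first sum is at most $\sigma(\boldsymbol\tau)$. It is also at most $\sum_{j\in I_v}(x_j+y_j)\le1+2N$. The second sum is at most $\omega(\boldsymbol\tau)+2N$. ∎

**Remark 1.** The matrices $\boldsymbol G_i(n,k)$ of [4] have $i$ systematic columns, and all their other minimal recovery sets have size $k$. Take threshold $1$ for the $i$ systematic objects. The short sets are distinct singletons and the total overflow is at most $N$. Hence $\rho_{\rm loc}\le2$ for all $n,k,i$. The same argument applies to every systematic MDS matrix.

### B. Optimality up to a Constant

One threshold per object is nearly as good as an arbitrary local rule.

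**Theorem 3.** *For every MDS matrix $\boldsymbol G$, there are thresholds with*
$$\rho(\boldsymbol\tau)\le8\,\rho_{\rm loc}(\boldsymbol G)+5 .$$

*Proof.* Take a local rule of ratio $\rho$ that uses only minimal recovery sets.

**Choosing the Thresholds.** For $j\in I$, let $T_j$ be the set of rates $t\in[0,1]$ at which the rule sends at least $t/2$ to $A_j$. It contains $0$. Set $\tau_j=\sup T_j$.

**Bounding $\omega$.** Apply the rule to $\boldsymbol x\in\mathcal P\subseteq\mathcal S(\boldsymbol G)$. Each object with $x_j>\tau_j$ sends more than $x_j/2$ to sets of size greater than $k/2$. Counting total load gives
$$\frac k4\sum_{j:\,x_j>\tau_j}x_j\le\rho n .$$
Therefore $\omega(\boldsymbol\tau)\le4\rho N$.

**Bounding the Crowding.** If $N<2\rho+1$, then $1+2N<4\rho+3$. If $N\ge2\rho+1$, we claim that $\sigma(\boldsymbol\tau)\le2\rho$.

Otherwise there are a server $v$ and rates $t_j\in T_j$, $j\in I_v$, with sum greater than $2\rho$. Each $t_j$ is at most $1$, so we can discard some of them to bring the sum into $(2\rho,2\rho+1]$. The remaining rates form a vector of $N\Delta\subseteq\mathcal S(\boldsymbol G)$. On this vector the rule places load greater than $\rho$ on $v$, a contradiction.

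**Conclusion.** Lemma 3 gives $\rho(\boldsymbol\tau)\le2+(4\rho+3)+4\rho=8\rho+5$. The function $\boldsymbol\tau\mapsto\rho(\boldsymbol\tau)$ is Lipschitz on a compact set, so it has a minimum. Letting $\rho$ decrease to $\rho_{\rm loc}(\boldsymbol G)$ finishes the proof. ∎

### C. The Largest Local Ratio of an MDS Code

Good thresholds can be found by a Euclidean projection.

**Lemma 4.** *Let $\mathcal Q\subseteq[0,1]^k$ be a nonempty down-closed polytope, and let $s>0$. There is $\boldsymbol z\in\mathcal Q$ such that $\boldsymbol\tau=s\boldsymbol z$ lies in $[0,1]^k$ and*
$$\sum_jx_j(1-\tau_j)\le\frac k{4s}\qquad\text{for all }\boldsymbol x\in\mathcal Q .$$

*Proof.* Let $\boldsymbol z$ be the point of $\mathcal Q$ nearest to $s^{-1}\boldsymbol 1_{[k]}$. Since $\mathcal Q$ is down-closed, $z_j\le1/s$ for all $j$. The nearest-point condition is $\sum_j(1/s-z_j)(x_j-z_j)\le0$ for $\boldsymbol x\in\mathcal Q$. Hence
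$$\sum_jx_j(1-sz_j)\le\sum_jz_j(1-sz_j)\le\frac k{4s}.\qquad ∎$$

**Theorem 4.** *Let $\mathcal C$ be any linear $[n,k]$ MDS code.*

1. *Every generator matrix $\boldsymbol G$ of $\mathcal C$ satisfies*
$$\rho_{\rm loc}(\boldsymbol G)\le3+\min\Big\{\frac{2n}k,\ \frac k{\sqrt n}\Big\}\le3+(2k)^{1/3}.$$
2. *Some generator matrix $\boldsymbol G$ of $\mathcal C$, in which each object is either stored uncoded or is the sum of two stored symbols, satisfies*
$$\rho_{\rm loc}(\boldsymbol G)\ge\frac16\min\Big\{\frac nk,\ \frac k{\sqrt n}\Big\}.$$

*Proof.*

**Upper Bound.** The thresholds $\boldsymbol\tau=\boldsymbol 1_I$ have $\omega=0$, so Lemma 3 gives ratio at most $3+2N$.

Alternatively, take $\boldsymbol\tau$ from Lemma 4 with $\mathcal Q=\mathcal P$. Then $\sigma(\boldsymbol\tau)\le s$. Since $(x-\tau)^+\le x(1-\tau)$ on $[0,1]^2$, we also have $\omega(\boldsymbol\tau)\le k/(4s)$. With $s=k/(2\sqrt n)$, Lemma 3 gives
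$$\rho(\boldsymbol\tau)\le2+s+\frac{k}{4sN}=2+\frac k{\sqrt n}.$$
The last inequality of part 1 follows from $(2n/k)(k/\sqrt n)^2=2k$.

**Construction.** Fix an integer $a$ with $1\le a\le\min\{N,k\}$, and let $b=\lfloor k/a\rfloor$. Choose $b$ disjoint blocks of size $a$ in $[k]$, and mark one element of each block as its *hub*. For $j$ in a block, let $j^*$ be the hub of that block.

Let $\boldsymbol f_1,\dots,\boldsymbol f_n$ be the columns of any generator matrix of $\mathcal C$. For $j\in[k]$, put $\boldsymbol f'_j=\boldsymbol f_j+\boldsymbol f_{j^*}$ if $j$ is a non-hub element of a block, and $\boldsymbol f'_j=\boldsymbol f_j$ otherwise. These $k$ vectors form a basis. Let $\boldsymbol G$ consist of $\boldsymbol f_1,\dots,\boldsymbol f_n$ written in this basis. It also generates $\mathcal C$.

For $j$ in a block, $\{j,j^*\}$ is a minimal recovery set of $\boldsymbol G$. By (5), every recovery set for $j$ that avoids $j^*$ has at least $k-1$ elements.

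**Two Competing Demands.** Take a local rule of ratio $\rho$. Let $\theta_j$ be the weight that $\boldsymbol w_{j,1}$ gives to sets avoiding $j^*$.

For each block $B$ we have $\boldsymbol 1_B\in N\Delta\subseteq\mathcal S(\boldsymbol G)$. The load on its hub gives $\sum_{j\in B}(1-\theta_j)\le\rho$. Hence some $j\in B$ has $\theta_j\ge1-\rho/a$.

Choose one such object from each block, and request the chosen objects at rate $1$. This demand is in the SRR, because their sets $\{j,j^*\}$ are disjoint. A chosen object sees the same rate as before, so it uses the same allocation. Counting total load gives $b(k-1)(1-\rho/a)\le\rho n$, that is,
$$\frac1\rho\le\frac1a+\frac{n}{(k-1)\lfloor k/a\rfloor}. \tag{6}$$

**Choosing the Block Size.** Let $\varphi=\min\{N,k/\sqrt n\}$. If $\varphi<1$, the lower bound is trivial and a systematic matrix will do. Otherwise take $a=\lfloor\varphi\rfloor\ge\varphi/2$. Since $\lfloor k/a\rfloor\ge k/(2a)$ and $k-1\ge k/2$, inequality (6) gives
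$$\frac1\rho\le\frac2\varphi+\frac{4an}{k^2}\le\frac6\varphi.\qquad ∎$$

**Remark 2.** Apply (6) to a Reed–Solomon code with $a=\lfloor(k/2)^{1/3}\rfloor$ and $n=ak$. It gives $\rho\ge(2/3-o(1))\,a$. Thus, for large $k$, the supremum of $\rho_{\rm loc}$ over all $k$-dimensional MDS matrices, of all lengths and over all finite fields, lies between $0.52\,k^{1/3}$ and $1.26\,k^{1/3}+3$.

**Example 2.** Truncation is necessary. Let $k\ge4$ and $n=k^2$, and take a single block of size $a=k$. With all thresholds equal to $1$, the demand $\boldsymbol 1_{[k]}$ places load $k$ on the hub. The thresholds from Lemma 4 have ratio at most $3$.

## V. General Linear Codes

We first record an upper bound against which to measure our construction. It uses no property of codes. For networks with $k$ commodities, bounds of order $\sqrt k$, up to factors depending on the network size, appear in [8].

**Proposition 1.** *Every generator matrix of rank $k$ satisfies $\rho_{\rm loc}(\boldsymbol G)\le\rho_{\rm obl}(\boldsymbol G)\le\sqrt k$.*

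*Proof.* Let $\Lambda_j>0$ be the $j$-th axis intercept of the SRR. Apply Lemma 4 to $\mathcal Q=\{(\lambda_j/\Lambda_j)_j:\boldsymbol\lambda\in\mathcal S(\boldsymbol G)\}$ with $s=\sqrt k/2$. Let the allocations $\boldsymbol w'_j$ jointly serve $(z_j\Lambda_j)_j$, and let $\boldsymbol w''_j$ serve $\Lambda_j\boldsymbol e_j$.

The allocation $s\boldsymbol w'_j+(1-\tau_j)\boldsymbol w''_j$ has rate $\Lambda_j$. Scale it linearly to define an oblivious rule. For the demand corresponding to $\boldsymbol x\in\mathcal Q$, every load is at most $s+\sum_jx_j(1-\tau_j)\le s+k/(4s)=\sqrt k$. ∎

For some codes, knowing its own rate gives an object asymptotically no advantage over this bound.

**Theorem 5.** *For every finite field $\mathbb F_q$ and all large $k$, there is a matrix $\boldsymbol G\in\mathbb F_q^{k\times n}$ of rank $k$ with $n\le k\log_2k$ and*
$$\rho_{\rm loc}(\boldsymbol G)\ge(1-o(1))\sqrt k .$$
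*The same bound holds for a systematic matrix with $n\le k^{5/4+o(1)}$. The error terms are uniform in $q$.*

In the construction, an object must use $d-1$ out of $d$ pools of servers, and its own rate does not tell it which pool to spare. This extends the choice between two resources in the network example of [7]. Two further steps turn that pattern into a code of dimension $k$. Reed–Muller pools, decoded on subcubes as in [14], force the objects to share capacity. A random projection then removes the auxiliary dimensions without creating small recovery sets.

*Proof.* Let $\varepsilon=0$ for the first statement and $\varepsilon=1$ for the systematic one.

**Parameters.** Let $p$ be the largest prime not exceeding $\sqrt k$, so that $p=(1-o(1))\sqrt k$. Let $d=\lfloor(\log_2k)^{1/8}\rfloor$. For large $k$ we have $2\le d\le p$.

Let $r$ be the least integer with $\binom{2r}r\ge pd$. From $4^r/(2\sqrt r)\le\binom{2r}r\le4^r$ and the minimality of $r$, we get
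$$pd\le4^r=O\big(pd\sqrt{\log k}\big). \tag{7}$$
Put $m=(2+\varepsilon)r$ and $\mu=2^{m-r}$.

Identify the first $p^2$ objects with the points of the affine plane $\mathbb F_p^2$. Let $\mathcal L$ be the set of $dp$ lines in $d$ fixed parallel classes. Let $\mathcal L_j$ be the set of the $d$ lines of $\mathcal L$ through the point $j$.

**The Servers before Projection.** We enlarge $\mathbb F_q^k$ to a space $W$ by adjoining new basis vectors. For each point $j$ and each $K\in\mathcal L_j$, choose *shares* $\boldsymbol s_{j,K,L}$, indexed by $L\in\mathcal L_j\setminus\{K\}$, with
$$\sum_{L\in\mathcal L_j\setminus\{K\}}\boldsymbol s_{j,K,L}=\boldsymbol e_j. \tag{8}$$
Of these, $d-2$ are new basis vectors, and the last is determined by (8).

A line $L$ is the last index of $p(d-1)\le\binom mr$ shares. Label these shares by distinct $r$-subsets of $[m]$. For $T\subseteq[m]$ with $|T|\le r$, define $\boldsymbol b_{L,T}$ to be

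- a new basis vector, if $|T|<r$;
- the share labelled $T$, if $|T|=r$ and there is one;
- zero otherwise.

The *pool* of $L$ consists of $2^m$ servers, with vectors
$$\boldsymbol g_{L,x}=\sum_{|T|\le r}x^T\,\boldsymbol b_{L,T},\qquad x\in\{0,1\}^m,\qquad x^T=\prod_{i\in T}x_i .$$
We also add an *uncoded* server with vector $\boldsymbol e_j$ for each $j>p^2$ if $\varepsilon=0$, and for each $j\in[k]$ if $\varepsilon=1$. Thus $n\le dp\,2^m+k$. By (7), this is $O(k(\log k)^{3/4})$ if $\varepsilon=0$ and $k^{5/4+o(1)}$ if $\varepsilon=1$.

**Serving a Line.** Let $|T|=r$. Fixing the coordinates outside $T$ partitions $\{0,1\}^m$ into $\mu$ subcubes. On each of them, the alternating sum of the $\boldsymbol g_{L,x}$ is $\pm\boldsymbol b_{L,T}$, because every other monomial of degree at most $r$ omits a variable of $T$.

By (8), for each $K\in\mathcal L_j$, object $j$ therefore has $\mu$ disjoint recovery sets within the pools of $\mathcal L_j\setminus\{K\}$. Distinct points of $K$ lie on no other common line. Hence the demand $\mu\boldsymbol 1_K$ can be served for every $K\in\mathcal L$.

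**Recovery Sets before Projection.** Let $R$ be a set of servers whose span in $W$ contains $\boldsymbol e_j$, for a point $j$. Suppose that $R$ does not contain the uncoded server of $j$. We claim that $R$ has at least $2^r$ servers in each of at least $d-1$ pools of $\mathcal L_j$.

Express $\boldsymbol e_j$ using $R$, and let $\gamma_L(x)$ be the coefficient of $\boldsymbol g_{L,x}$. For $|T|<r$, the basis vector $\boldsymbol b_{L,T}$ occurs only in pool $L$, so $\sum_x\gamma_L(x)x^T=0$. By Lemma 5 in the Appendix, each $\gamma_L$ is either zero or has at least $2^r$ nonzero values.

Suppose that $\gamma_{L_1}=\gamma_{L_2}=0$ for two distinct lines of $\mathcal L_j$. For each $K\in\mathcal L_j$, choose $L(K)\in\{L_1,L_2\}\setminus\{K\}$. Define a linear functional on $W$ that equals $1$ on $\boldsymbol e_j$ and on each $\boldsymbol s_{j,K,L(K)}$. Let it vanish on all other shares, on $\boldsymbol e_l$ for $l\ne j$, and on all $\boldsymbol b_{L,T}$ with $|T|<r$. These values are consistent with (8).

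This functional vanishes on every server of $R$ outside the pools $L_1$ and $L_2$. Applying it to our expression for $\boldsymbol e_j$ gives $1=0$. This proves the claim.

**Projection to Dimension $k$.** Let $\pi:W\to\mathbb F_q^k$ be the linear map that fixes $\mathbb F_q^k$ and sends the new basis vectors to independent uniform vectors. Any fixed nonzero vector of $W$ lies in $\ker\pi$ with probability at most $q^{-k}$.

Put $D=\lfloor k/(2\log_2(2n))\rfloor=k^{1-o(1)}$. At most $k(nq)^D$ vectors are the difference of some $\boldsymbol e_j$ and a combination of at most $D$ server vectors. For large $k$,
$$k(nq)^Dq^{-k}\le k(2n)^D2^{-k}\le k\,2^{-k/2}<1 .$$
So we can fix $\pi$ such that no nonzero vector of this form lies in its kernel.

Let $\boldsymbol G$ have the projected server vectors as its columns, with the uncoded servers first. Every recovery set in $W$ remains one for $\boldsymbol G$. Hence $\boldsymbol G$ has rank $k$, it is systematic if $\varepsilon=1$, and $\mu\boldsymbol 1_K\in\mathcal S(\boldsymbol G)$ for all $K\in\mathcal L$. Conversely, every recovery set of $\boldsymbol G$ with at most $D$ servers was already a recovery set in $W$.

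**Counting the Load.** Take a local rule of ratio $\rho$. For each point $j$, divide the weight $\mu$ of $\boldsymbol w_{j,\mu}$ into three parts:

- $\alpha_j$, on sets containing the uncoded server of $j$;
- $\beta_j$, on the other sets of size greater than $D$;
- $\eta_j$, on the remaining sets, to which the claim applies.

The load on the uncoded server, if there is one, gives $\alpha_j\le\varepsilon\rho$.

Under the demand $\mu\boldsymbol 1_K$, the total load gives $D\sum_{j\in K}\beta_j\le\rho n$. Summing over one parallel class yields $\sum_j\beta_j\le p\rho n/D$.

Under the same demand, the pool of $K$ carries total load at most $\rho2^m$. Sum this over all $K\in\mathcal L$. Object $j$ uses the same allocation for all $d$ lines through it, so the claim gives
$$(d-1)\,2^r\sum_j\eta_j\le dp\,\rho\,2^m .$$

Add the three bounds, use $\sum_j(\alpha_j+\beta_j+\eta_j)=p^2\mu$, and divide by $p\mu\rho$. We obtain
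$$\frac p\rho\le\frac{\varepsilon p}{\mu}+\frac n{D\mu}+\frac d{d-1}.$$
The first term is at most $1/d$, since $\mu=4^r\ge pd$ when $\varepsilon=1$. The second tends to zero, since $n/\mu\le dp\,2^r+k/2^r=k^{3/4+o(1)}$. The third tends to $1$. Hence $\rho\ge(1-o(1))\sqrt k$. ∎

## VI. Conclusions and Future Work

We measured how much server capacity can replace the exchange of request rates between objects. For systematic MDS matrices with $n\ge2k$, the required factor is exactly $1+(k-2)/(n+k-1)$. Changing the generator matrix of an MDS code can raise it to order $k^{1/3}$, and no further. For every MDS matrix, Greedy Matching with one threshold per object is optimal among local rules up to a constant factor. For general linear codes, including systematic ones, the worst factor is asymptotic to $\sqrt k$.

Some constants remain open. For systematic MDS matrices with $k+2\le n<2k$, we have only the lower bound of Theorem 1 and the upper bound $2$. We have also not determined the leading constant of $k^{1/3}$ in Remark 2. A further question is how the ratios decrease when a short summary of the demand is broadcast to all objects.

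## Appendix: A Weight Bound on the Boolean Cube

Over $\mathbb F_2$, the following lemma is the classical dual distance bound for Reed–Muller codes. We include the short proof, which works over every field.

**Lemma 5.** *Let $\gamma:\{0,1\}^m\to\mathbb F_q$ be nonzero, and suppose that $\sum_x\gamma(x)x^T=0$ for all $|T|<r$. Then $\gamma$ has at least $2^r$ nonzero values.*

*Proof.* We use induction on $r$. The case $r=0$ is trivial. For $r\ge1$ we have $\sum_x\gamma(x)=0$, so the support contains two points. They differ in some coordinate $i$. The functions $x_i\gamma(x)$ and $(1-x_i)\gamma(x)$ are nonzero, have disjoint supports, and satisfy the hypothesis with $r-1$. Each therefore has at least $2^{r-1}$ nonzero values. ∎
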